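\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Learn}{\mathrm{Learn}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}

\title{Testing a Mixture Model is as Hard as Learning It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
\subsection{Background}

How many samples does it take to decide whether a statistical model fits the data? For a class $\cP$ of distributions on $n$ bins, the standard method \cite{adk} has two stages. It first learns the unknown distribution as though it belonged to $\cP$, and then spends $O(\sqrt n/\eps^2)$ further samples comparing the estimate with the truth. The cost of the second stage is known to be necessary in great generality \cite{cdgr}. The first stage looks wasteful, since it recovers a whole distribution in order to output one bit.

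Cheng, Kane and Zheng \cite{ckz} showed that for monotone and for log-concave distributions on a line, the cost of learning cannot be avoided either. Their proof uses the explicit local inequalities that define these two classes. This leaves the question of whether they found a feature of such inequalities or an instance of a general law.

We prove a general law. Take any finite family of distributions with bounded likelihood ratios. Then, in Hellinger distance and at every small accuracy, testing whether a distribution is a mixture of them is essentially as hard as learning the mixture. Nothing else is assumed about the family, and the inequalities that cut out its convex hull are never used. The same method gives lower bounds in total variation distance, from covering numbers alone, for properties that merely contain a large enough mixture model.

\subsection{Notation}

Distributions on $[n]=\{1,\ldots,n\}$, $n\geq 2$, are treated as vectors, and inequalities between vectors hold bin by bin. We write $\dtv(p,q)=\frac12\|p-q\|_1$ and $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\dtv\leq d_H$. For vectors supported on the support of a distribution $q$, we also use the Euclidean norm $\|v\|_q^2=\sum_i v_i^2/q_i$.

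The \emph{entropies} $\Ent_{TV}(\cP,\delta)$, $\Ent_H(\cP,\delta)$ and $\Ent_q(\cP,\delta)$ are the logarithms of the least number of balls of radius $\delta$ that cover $\cP$ in these three distances. The centers need not lie in $\cP$.

A \emph{tester} accepts every $p\in\cP$ and rejects every $p$ at distance at least $\eps$ from $\cP$. A \emph{learner} estimates every $p\in\cP$ to within $\eps$. Both must succeed with probability $2/3$. Their optimal sample complexities are $\Test(\cP,\eps)$ and $\Learn(\cP,\eps)$, with a subscript for the distance. An \emph{ensemble} $D$ is a random distribution, and $D^N$ is the law of $N$ independent samples from one draw of it.

\subsection{Our Results}

\begin{defn}
A \emph{mixture model} $\cM$ is the convex hull of distributions $q_0,\ldots,q_M$ on $[n]$, $M\geq1$, called its \emph{components}. It is \emph{$B$-bounded} if $q_e\leq Bq_0$ for all $e$, and \emph{$B$-balanced} if $q_e\leq Bq_{e'}$ for all $e,e'$.
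\end{defn}

For example, the possible output distributions of any locally differentially private channel form a balanced mixture model. Our main theorem covers all balanced models.

\begin{thm}\label{main thm}
Let $\cM$ be a $B$-balanced mixture model and let $\eps$ be at most a sufficiently small multiple of $1/B$. For a sufficiently large absolute constant $C$, put
$$\Lambda=B\log(nM/\eps),\qquad S=\Lambda^{C}\exp\left(C\sqrt{\log(1/\eps)\log\Lambda}\right).$$
Then
$$\Test_H(\cM,\eps)\geq \Learn_H(\cM,\eps)/S.$$
If $\cM$ contains the uniform distribution, then
$$\frac1S\cdot\frac{\sqrt n+\Ent_H(\cM,\eps)}{\eps^2}\leq \Test_H(\cM,\eps)\leq \Lambda^C\cdot\frac{\sqrt n+\Ent_H(\cM,\eps)}{\eps^2}.$$
\end{thm}

Whenever $B$ and $\log(nM)$ are $\eps^{-o(1)}$, so is $S$. The theorem then determines the exponent of the sample complexity for every such model, and shows that the two-stage tester attains it.

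Our second theorem is in total variation distance and loses only logarithmic factors, provided that entropy grows like a power of $1/\delta$. The property being tested is arbitrary, and need not be convex.

\begin{thm}\label{sandwich thm}
For every $a>0$ there is a $C$ for which the following holds. Let $\cP$ be any set of distributions on $[n]$ containing a $B$-bounded mixture model $\cM$. Let $A\geq1$, $\lambda\geq\max(2,B/A,\log(nMA))$ and $\eps\leq\lambda^{-C}$. Suppose that
\begin{align*}
\Ent_{TV}(\cP,\delta),\ \Ent_{q_0}(\cM,\delta)&\leq \lambda A\delta^{-a} &&\text{for }\eps\leq\delta\leq1,\\
\Ent_{TV}(\cM,\delta)&\geq \lambda^{-1}A\delta^{-a} &&\text{for }\lambda^{-C}\eps\leq\delta\leq\eps.
\end{align*}
Then $\Test_{TV}(\cP,\eps)\geq\lambda^{-C}A\eps^{-2-a}$.
\end{thm}

Under these hypotheses $\cP$ can be learned to error $O(\eps)$ from $O(\lambda A\eps^{-2-a})$ samples, so testing is again as hard as learning. We give two applications. Write $(\Delta p)_i=p_{i+1}-p_i$, and call $p$ \emph{$k$-monotone} if $(-\Delta)^jp\geq0$ for $1\leq j\leq k$.

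\begin{cor}\label{applications cor}
Fix $k\geq1$. There is a $C$ such that for all sufficiently large $n$ and all $\eps\leq\log^{-C}n$, the following hold in total variation distance.
\begin{enumerate}
\item If $n\geq\eps^{-1/k}\log^Cn$, testing $k$-monotonicity requires $\eps^{-2-1/k}/\log^Cn$ samples.
\item If $n\geq t\eps^{-1/2}\log^Cn$, testing whether a distribution is a mixture of $t$ log-concave distributions requires $t\eps^{-5/2}/\log^Cn$ samples.
\end{enumerate}
\end{cor}

The cases $k=1$ and $t=1$ recover, in this range of $n$ and up to logarithms, the two one-dimensional bounds of \cite{ckz}. In Section \ref{limits sec} we show that Theorem \ref{main thm} is false in total variation distance, so some additional hypothesis is needed there.

\subsection{Prior and Related Works}

The closest work is \cite{ckz}, which perturbs pairs of bins by random amounts with matching moments and checks separately for each property that the result is far from it. In Gaussian white noise, Juditsky and Nemirovski \cite{jn} had shown that testing positivity, monotonicity or convexity is nearly as hard as estimation. For mixtures, an $\Omega(n/\log n)$ bound is known for one particular model, the uniform distribution mixed with arbitrary noise \cite{agpry,akr}. All of these results concern specific classes.

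The general lower bound of \cite{cdgr} reduces from identity testing and therefore cannot exceed $\sqrt n/\eps^2$. For a Gaussian mean, Blanchard, Carpentier and Gutzeit \cite{bcg} show that the difficulty of testing a convex hypothesis is not determined by its entropy: an orthant is hard, while a ball is easy. They pose the problem of describing the rate for general convex sets. In the sampling model, Theorem \ref{main thm} shows that entropy does give the answer for balanced polytopes with few vertices. We know of no earlier lower bound of this kind. For the learning problem see \cite{birge,yatracos,clmqz}, and see \cite{cdss} for the continuous versions of the classes in Corollary \ref{applications cor}.

Several of our tools are standard. Obtaining moment-matching variables by duality goes back at least to \cite{lns}. That rare large perturbations can hide many small ones is familiar from tolerant testing \cite{cjkl,kmwb}. We also use Maurey's sampling argument \cite{pisier} and a regularized form of the optimal designs of Kiefer and Wolfowitz \cite{kw}.

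\subsection{Our Techniques}

As usual we build two ensembles, $D_{yes}$ and $D_{no}$, that $N$ samples cannot tell apart. The difficulty is that for an arbitrary model we have no direct way to certify that a distribution is far from it. We therefore run the argument backwards. If a tester exists, then $D_{no}$ must often be \emph{close} to the property, and we use this to construct a small cover of the model.

Fix $f\in\cM$ and let $\hat f$ be the average of $m$ components drawn according to the weights of $f$. A draw from $D_{no}$ will have the form $p=p'+K(f-\hat f)$ with $p'\in\cM$. It thus contains the sampling error of $\hat f$, magnified $K$ times. A draw from $D_{yes}$ imitates this error with a few positive multiples of components, and so stays in $\cM$. These multiples would be visible in the directions that $N$ samples can estimate, but an optimal design lets us cancel those directions by adjusting other weights. If there are $r$ such directions, then $m$ need only be about $K^2r$.

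Given a tester, $p$ is often close to $\cP$. The identity $f=\hat f+(p-p')/K$ then describes $f$ to accuracy $O(\eps/K)$ by a list of $m$ components and two points known only to accuracy $\eps$. This bounds the entropy of $\cM$ in terms of $r$. When entropy grows polynomially, it forces $N$ to be large. In general the entropy may have stopped growing long before scale $\eps$. We then work near a well-chosen vertex of $\cM$, where the model is almost low-dimensional, and induct on the distance from that vertex.

Section \ref{generic sec} gives the construction. Section \ref{sandwich sec} derives Theorem \ref{sandwich thm}, and Section \ref{main sec} proves Theorem \ref{main thm}. Section \ref{applications sec} contains the applications, and Section \ref{limits sec} discusses the hypotheses.

\section{Generic Lower Bound Construction}\label{generic sec}

Throughout this section $\cM$ is $B$-bounded and $v_e=q_e-q_0$. Unmarked norms, inner products and distances are those of $\|\cdot\|_{q_0}$. Note that $\|v_e\|^2\leq B$. The following quantity counts the directions that $N$ samples can estimate.

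\begin{defn}
For real $N>0$, let $r(\cM,N)$ be the least integer $r\geq1$ for which some subspace $W$ of dimension at most $r$ satisfies $\dist(v_e,W)\leq r/\sqrt N$ for all $e$.
\end{defn}

\subsection{Construction of $D_{yes}$ and $D_{no}$}

We need two random variables whose moments agree from the second onwards. Their means will not have to agree, because they will multiply random vectors of mean zero.

\begin{lem}\label{moment lem}
Let $k\geq2$, $0<\beta\leq1/(2k^2)$ and $\rho=2k^4\beta^2$. There are random variables $F_{yes}\in[0,1]$ and $F_{no}\in\{-\beta\}\cup[0,1]$ such that $\Pr(F_{yes}\neq0)\leq\rho$, $\Pr(F_{no}\neq-\beta)\leq\rho$, and $\E F_{yes}^l=\E F_{no}^l$ for $2\leq l\leq k$.
\end{lem}
\begin{proof}
On polynomials of degree at most $k$, consider the functional $T(P)=P(-\beta)-P(0)+\beta P'(0)$. Markov's inequality for polynomials gives $|P^{(l)}(0)|\leq(2k^2)^l\max_{[0,1]}|P|$. Hence
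$$|T(P)|\leq\sum_{l\geq2}\frac{(2k^2\beta)^l}{l!}\max_{[0,1]}|P|\leq2\rho\max_{[0,1]}|P|.$$
By the Hahn--Banach and Riesz theorems, $T$ is integration against a signed measure $\nu^+-\nu^-$ on $[0,1]$ of total variation at most $2\rho$. As $T(1)=0$, both parts have the same mass $\rho'\leq\rho$. Let $F_{yes}$ have law $(\delta_0+\nu^+)/(1+\rho')$ and let $F_{no}$ have law $(\delta_{-\beta}+\nu^-)/(1+\rho')$. The moments agree because $T(x^l)=(-\beta)^l$ for $2\leq l\leq k$.
\end{proof}

Fix a positive integer $N$ and a mixture $f=\sum_e\omega_eq_e$, and put $r=r(\cM,N)$. The next lemma shortens the vectors $q_e-f$ by subtracting controlled combinations of the $v_u$.

\begin{lem}\label{design lem}
There are a probability vector $\pi\geq\omega/2$ and numbers $c_{eu}$ such that, for all $e$ and $u$,
$$|c_{eu}|\leq8r,\qquad\sum_e\omega_ec_{eu}=0,\qquad\sum_e\omega_ec_{eu}^2\leq8r,$$
and such that the vectors $w_e=q_e-f-\sum_u\pi_uc_{eu}v_u$ satisfy $\|w_e\|\leq4r/\sqrt N$.
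\end{lem}
\begin{proof}
Let $\theta=N/r$. For a probability vector $\alpha$, put $\pi=(\omega+\alpha)/2$, let $\Sigma$ be the operator $x\mapsto\sum_u\pi_u\langle v_u,x\rangle v_u$, and let $R=(I+\theta\Sigma)^{-1}$. Choose $\alpha$ to maximize $\log\det(I+\theta\Sigma)$.

By the definition of $r$, the eigenvalues of $\Sigma$ beyond the largest $r$ sum to at most $r^2/N$. Therefore $\mathrm{tr}(\theta\Sigma R)\leq r+\theta r^2/N=2r$. Put $b_{eu}=\theta\langle v_e,Rv_u\rangle$. Moving $\alpha$ towards the point mass at $e$ cannot increase the objective, so
$$b_{ee}\leq\sum_u\alpha_ub_{uu}\leq2\,\mathrm{tr}(\theta\Sigma R)\leq4r.$$
By Cauchy--Schwarz, $|b_{eu}|\leq4r$. Since $\theta R\Sigma R\preceq R$,
$$\sum_e\omega_eb_{eu}^2\leq2\theta^2\langle Rv_u,\Sigma Rv_u\rangle\leq2b_{uu}\leq8r.$$
Finally, $Rv_e=v_e-\theta\Sigma Rv_e=v_e-\sum_u\pi_ub_{eu}v_u$, and $\|Rv_e\|^2\leq b_{ee}/\theta\leq4r^2/N$. Take $c_{eu}=b_{eu}-\sum_{e'}\omega_{e'}b_{e'u}$. Then $w_e=Rv_e-\sum_{e'}\omega_{e'}Rv_{e'}$, and all the claims follow.
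\end{proof}

The entries of each $w_e$ sum to zero, and $\sum_e\omega_ew_e=0$. Now fix a magnification $K\geq1$. With $C_0$ a sufficiently large absolute constant, set
$$\ell=\log(2nMBK),\quad k=\lceil C_0\ell\rceil,\quad\beta=\frac1{C_0k^4K},\quad m=\left\lceil\frac{C_0\ell(r+B)K}{\beta}\right\rceil,\quad h=\frac K{\beta m}.$$
With $\rho$ as in Lemma \ref{moment lem}, these choices give
\begin{equation}\label{parameters}
h\leq\frac1{C_0\ell(r+B)},\qquad mh\rho=\frac2{C_0},\qquad C_0K^2\leq m=O(C_0^6K^2\ell^5(r+B)).
\end{equation}
None of these parameters depends on $f$.

\begin{defn}\label{ensemble def}
Draw $e_1,\ldots,e_m$ independently from $\omega$, and let $\hat f=\frac1m\sum_jq_{e_j}$. Put $g=\sum_u\pi_uq_u$, and for $\xi\in\mathbb R^m$ define
$$p(\xi)=\frac{q_0+g}2+h\sum_{j=1}^m\xi_jw_{e_j}.$$
The ensemble $D_{yes}$ takes the $\xi_j$ to be independent copies of $F_{yes}$, independent of the $e_j$. It returns $p(\xi)$ if this vector is nonnegative, and $q_0$ otherwise. The ensemble $D_{no}$ does the same with $F_{no}$.
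\end{defn}

\begin{prop}\label{main prop}
These ensembles have the following properties.
\begin{enumerate}
\item With probability at least $0.99$, a draw from $D_{yes}$ lies in $\cM$.
\item With probability at least $0.99$, a draw $p$ from $D_{no}$ satisfies $p\leq2Bq_0$ and $p=p'+K(f-\hat f)$ for some $p'\in\cM$.
\item $\dtv(D_{yes}^N,D_{no}^N)\leq0.01$.
\end{enumerate}
\end{prop}

We will use the proposition through the following consequence. Let $\cA$ be the set of all averages of $m$ components, with repetitions allowed. Then
\begin{equation}\label{size of A}
\log|\cA|\leq m\log(M+1)=O\left(K^2\ell^6\,(r(\cM,N)+B)\right).
\end{equation}

\begin{cor}\label{main cor}
Suppose that $\cP\supseteq\cM$ has an $N$-sample tester at accuracy $\eps$ in a distance $d$. Then every $f\in\cM$ can be written as
$$f=\hat f+(p-p')/K,$$
where $\hat f\in\cA$, $p'\in\cM$, and $p$ is a distribution with $p\leq2Bq_0$ and $d(p,\cP)<\eps$. Given an affine function $s$ that maps $\cM$ into $[0,t]$, we may also require $s(p)\leq2t$.
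\end{cor}
\begin{proof}
The tester accepts $D_{yes}^N$ with probability at least $0.66$, and hence accepts $D_{no}^N$ with probability at least $0.65$. If a draw from $D_{no}$ has $d(p,\cP)<\eps$ with probability $x$, then $0.65\leq x+(1-x)/3$, so $x>0.4$. Part 2 of the proposition fails with probability at most $0.01$. By Chebyshev's inequality, $K|s(f)-s(\hat f)|>t$ with probability at most $K^2/m\leq0.01$. Some outcome is therefore good in all three respects, and it has $s(p)=s(p')+K(s(f)-s(\hat f))\leq2t$.
\end{proof}

\subsection{Control of the Weights and the Bin Probabilities}

\begin{lem}\label{typical lem}
Let $\xi_1,\ldots,\xi_m$ be independent of each other and of the $e_j$, with $|\xi_j|\leq2$ and $\E\xi_j^2\leq4\rho$. Except with probability $1/(1000m)$, both of the following hold.
\begin{enumerate}
\item $(q_0+g)/4\leq p(\xi)\leq2Bq_0$.
\item If all $\xi_j\geq0$ and $h\sum_j\xi_j\leq1/8$, then $p(\xi)\in\cM$.
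\end{enumerate}
\end{lem}
\begin{proof}
Put $Z_u=h\sum_j\xi_jc_{e_ju}$ and $G=h\sum_j\xi_j(q_{e_j}-f)$, so that
\begin{equation}\label{decomposition}
p(\xi)=\Big[q_0+\sum_u\pi_u\big(\tfrac12-Z_u\big)v_u\Big]+G.
\end{equation}
Each $Z_u$ is a sum of independent terms of mean zero. By Lemma \ref{design lem} and \eqref{parameters}, the terms are $O(hr)$ and their total variance is $O(mh^2\rho r)=O(hr)$. Each entry $G_i$ is also such a sum. Its terms are $O(hBq_{0,i})$, and its variance is $O(hBq_{0,i}g_i)$, because
$$\sum_e\omega_eq_{e,i}^2\leq Bq_{0,i}f_i\leq2Bq_{0,i}g_i.$$
By Bernstein's inequality and a union bound, we have $|Z_u|\leq1/8$ for all $u$ and $|G|\leq(q_0+g)/8$, except with probability $2(n+M+1)e^{-\Omega(C_0\ell)}$. As $r\leq M$, we have $m\leq C_0^6e^{O(\ell)}$, so this probability is below $1/(1000m)$ when $C_0$ is large.

On this event the bracket in \eqref{decomposition} lies in $\cM$ and is at least $\frac38(q_0+g)$. This gives part 1. For part 2, write $p(\xi)=q_0+\sum_uy_uv_u$ with
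$$y_u=\pi_u\big(\tfrac12-Z_u\big)+h\sum_{j:e_j=u}\xi_j-\omega_uh\sum_j\xi_j.$$
Then $y_u\geq\frac38\pi_u-\frac18\omega_u\geq0$ and $\sum_uy_u\leq5/8$, so $p(\xi)\in\cM$.
\end{proof}

\subsection{Proof of Proposition \ref{main prop}}

\begin{proof}
Since $\E F_{no}^2=\E F_{yes}^2\leq\rho$, Lemma \ref{typical lem} applies whenever each $\xi_j$ is distributed as $F_{yes}$, $F_{no}$, $F_{no}+\beta$ or $0$.

The variables $F_{yes}$ and $F_{no}+\beta$ are nonnegative with mean at most $2\rho$. For either of them, Markov's inequality and \eqref{parameters} give $h\sum_j\xi_j\leq1/8$ except with probability $32/C_0$. This proves part 1. It also shows that, for $\xi$ drawn as in $D_{no}$, the vector $p'=p(\xi_1+\beta,\ldots,\xi_m+\beta)$ lies in $\cM$ with high probability. We need a slight variant of this vector. Let $Z_u$ and $G$ be those of $\xi$ itself, and redefine
$$p'=\Big[q_0+\sum_u\pi_u\big(\tfrac12-Z_u\big)v_u\Big]+h\sum_j(\xi_j+\beta)(q_{e_j}-f).$$
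The computation of $y_u$ in Lemma \ref{typical lem} used only that $|Z_u|\leq1/8$, and that the coefficients of the vectors $q_{e_j}-f$ are nonnegative with sum at most $1/8$. So this $p'$ lies in $\cM$ except with probability $0.001+32/C_0$. On the same event $p(\xi)$ is nonnegative and at most $2Bq_0$. By \eqref{decomposition},
$$p(\xi)-p'=-h\beta m(\hat f-f)=K(f-\hat f).$$
This proves part 2.

For part 3, change the law of the $\xi_j$ from $F_{yes}$ to $F_{no}$ one index at a time. At step $j$, condition on all pairs $(e_{j'},\xi_{j'})$ with $j'\neq j$, and let $x$ be the vector $p(\xi)$ with $\xi_j$ set to $0$. Except with probability $1/(1000m)$, we have $x\geq(q_0+g)/4$. Suppose this holds. For every $e$,
$$h|w_e|\leq hBq_0+8rh(q_0+g)\leq(q_0+g)/4,$$
so $x+zhw_e$ is a distribution for all $|z|\leq1$. Moreover,
$$\chi_e^2:=\sum_i\frac{h^2w_{e,i}^2}{x_i}\leq4h^2\|w_e\|^2\leq\frac{64h^2r^2}N\leq\frac1N.$$

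Expand $(x+zhw_e)^{\otimes N}=\sum_lz^lT_{e,l}$. The density of $T_{e,l}$ with respect to $x^{\otimes N}$ is the $l$th elementary symmetric polynomial in $N$ independent variables of mean zero and variance $\chi_e^2$. Its monomials are orthogonal, so
$$\|T_{e,l}\|_1\leq\binom Nl^{1/2}\chi_e^l\leq\frac1{\sqrt{l!}}.$$
Now average over $e=e_j$ and $z=\xi_j$. The term $l=0$ does not depend on the law of $\xi_j$. The term $l=1$ vanishes, because it is linear in $w_e$ and $\sum_e\omega_ew_e=0$. The terms $2\leq l\leq k$ agree under the two laws by Lemma \ref{moment lem}. The remaining terms differ by at most $2\sum_{l>k}1/\sqrt{l!}\leq2^{-k}$ in $L^1$. Summing over the $m$ steps,
$$\dtv(D_{yes}^N,D_{no}^N)\leq0.001+m2^{-k}\leq0.01.\qedhere$$
\end{proof}

\subsection{Comparison of $r(\cM,N)$ with Entropy}

\begin{lem}\label{dimension lem}
For all $N,\delta>0$, we have $r(\cM,N)=O(1+\Ent_{q_0}(\cM,\delta)+N\delta^2)$.
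\end{lem}
\begin{proof}
Let $r$ be the least integer exceeding both $\Ent_{q_0}(\cM,\delta)$ and $2\pi e^3N\delta^2$, and suppose that $r(\cM,N)>r$. We can then pick $r$ of the vectors $v_e$ in turn, each at distance more than $r/\sqrt N$ from the span of those before it. Together with $0$ they span a simplex in $\cM-q_0$ of $r$-dimensional volume at least $(r/\sqrt N)^r/r!\geq N^{-r/2}$. A ball of radius $\delta$ meets their span in volume at most $(2\pi e\delta^2/r)^{r/2}\leq e^{-r}N^{-r/2}$. Hence $\Ent_{q_0}(\cM,\delta)\geq r$, a contradiction.
\end{proof}

\begin{lem}\label{maurey lem}
If every $v_e$ is within $\tau$ of a subspace $W$, then
$$\Ent_{q_0}(\cM,\delta)\leq\dim(W)\log(1+4\sqrt B/\delta)+\lceil4\tau^2/\delta^2\rceil\log(M+1).$$
\end{lem}
\begin{proof}
The projection of $\cM-q_0$ onto $W$ lies in a ball of radius $\sqrt B$, and the first term is the volume bound for covering that ball at radius $\delta/2$. The projection onto $W^\perp$ is the convex hull of $M+1$ vectors of norm at most $\tau$. Sampling $j$ of them according to the weights of a point in this hull approximates the point with mean squared error at most $\tau^2/j$. So averages of $\lceil4\tau^2/\delta^2\rceil$ of them cover it at radius $\delta/2$.
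\end{proof}

Apply Lemma \ref{dimension lem} with $N=(1+\Ent_{q_0}(\cM,\delta))/\delta^2$, and then apply Lemma \ref{maurey lem} to the resulting subspace. This shows that the entropy of a mixture model cannot jump: for all $L\geq1$,
\begin{equation}\label{no jump}
1+\Ent_{q_0}(\cM,\delta/L)=O\left(L^2\log(2M+BL/\delta)\right)\left(1+\Ent_{q_0}(\cM,\delta)\right).
\end{equation}

\section{Testing Properties that Contain a Mixture Model}\label{sandwich sec}

Theorem \ref{sandwich thm} is the quickest use of the construction.

\begin{proof}[Proof of Theorem \ref{sandwich thm}]
Suppose that $\cP$ has an $N$-sample tester in total variation distance. Write each $f\in\cM$ as in Corollary \ref{main cor}, and fix an optimal $\eps$-cover of $\cP$. The distribution $p$ is within $2\eps$ of one center, and $p'$ is within $\eps$ of another. Replacing them by these centers moves $f$ by at most $3\eps/K$. Thus for every $K\geq1$,
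\begin{equation}\label{entropy inequality}
\Ent_{TV}(\cM,3\eps/K)\leq2\,\Ent_{TV}(\cP,\eps)+O\left(K^2\ell^6\,(r(\cM,N)+B)\right).
\end{equation}

Take $K=3(3\lambda^2)^{1/a}$. The left side is then at least $3\lambda A\eps^{-a}$, while the first term on the right is at most $2\lambda A\eps^{-a}$. Also $\ell=O_a(\lambda)$ and $B\leq\lambda A$. By Lemma \ref{dimension lem} with $\delta=L\eps$, there is a $C_1=C_1(a)$ such that for all $1\leq L\leq1/\eps$,
$$A\eps^{-a}\leq\lambda^{C_1}\left(A+A(L\eps)^{-a}+NL^2\eps^2\right).$$
Choose $L=(4\lambda^{C_1})^{1/a}$, which is at most $1/\eps$ if $C$ is large. Each of the first two terms on the right then contributes at most a quarter of the left side. Therefore $N\geq A\eps^{-2-a}/(2\lambda^{C_1}L^2)$.
\end{proof}

\section{Testing an Arbitrary Mixture Model}\label{main sec}

We now make no assumption on the growth of entropy. In this section $\cM$ is $B$-balanced, so any component may play the role of $q_0$.

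\subsection{Construction}

We first find a vertex near which $\cM$ has only logarithmically many long directions. Put $\mu=\log(M+1)$ and $\kappa=3B\sqrt\mu$.

\begin{lem}\label{vertex lem}
After relabeling the components, there are an affine function $s$ and a subspace $W_0$ of dimension at most $4\mu$ such that, with respect to $\|\cdot\|_{q_0}$, the function $s$ is $\kappa$-Lipschitz, $s(q_0)=0$, and $s(q_e)\geq\dist(v_e,W_0)$ for all $e$.
\end{lem}
\begin{proof}
Work at first in the Euclidean norm of any one component, and let $X$ be a standard Gaussian vector. Some component minimizes $\langle X,q_e\rangle$ with probability at least $1/(M+1)$. Call it $q_0$, and let $Y$ be $X$ conditioned on this event. The event is a convex cone, so $Y$ has a log-concave density. Let $y$ be the mean of $Y$, and let $\gamma_1,\gamma_2,\ldots$ be the eigenvalues of its covariance.

The relative entropy of $Y$ with respect to $X$ is at most $\mu$. As Gaussians maximize differential entropy for a given covariance,
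$$\tfrac12\|y\|^2+\tfrac12\sum_j(\gamma_j-1-\log\gamma_j)\leq\mu.$$
Thus $\|y\|\leq\sqrt{2\mu}$, and at most $4\mu$ of the eigenvalues are below $1/4$. Let $W_0$ be the span of their eigenvectors.

The variable $\langle Y,v_e\rangle$ is nonnegative and log-concave, and the standard deviation of such a variable is at most its mean \cite{kpb}. Here the standard deviation is at least $\frac12\dist(v_e,W_0)$. So $\langle y,v_e\rangle\geq\frac12\dist(v_e,W_0)$. Passing to $\|\cdot\|_{q_0}$ changes lengths by a factor of at most $\sqrt B$, and so $s(p)=2\sqrt B\langle y,p-q_0\rangle$ has the required properties.
\end{proof}

For $t>0$, let $\cM_t\subseteq\cM$ be the mixture model with components
$$q_0+\frac{v_e}{\max(1,s(q_e)/t)},\qquad0\leq e\leq M.$$
It is $B$-bounded, with the same $q_0$. Write $V_t=\cM_t-q_0$.

\begin{lem}\label{cap lem}
The models $\cM_t$ have the following properties.
\begin{enumerate}
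\item $0\leq s\leq t$ on $\cM_t$, and every point of $V_t$ is within $t$ of $W_0$.
\item $V_{Lt}\subseteq LV_t$ for $L\geq1$.
\item If $p\in\cM$ and $s(p)\leq3t$, then $p-q_0\in4V_t$.
\item $\cM_t=\cM$ for $t\geq\kappa\sqrt B$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts 1 and 2 can be checked on the components, using that $V_t$ is convex and contains $0$. For part 3, write $p=\sum_e\omega_eq_e$. In terms of the generators of $V_t$, the vector $p-q_0$ has nonnegative coefficients with sum
$$\sum_e\omega_e\max(1,s(q_e)/t)\leq1+s(p)/t\leq4.$$
Part 4 holds because $s(q_e)\leq\kappa\|v_e\|\leq\kappa\sqrt B$.
\end{proof}

\subsection{Lower Bound of Mixture Testing}

Let $N=\Test_H(\cM,\eps)$ and $t_0=3\kappa\sqrt B\,\eps$. We first note that $N=\Omega(1/\eps^2)$. Indeed, a point mass on a bin with $q_{0,i}\leq1/2$ is at distance at least $1/(2B)$ from $\cM$. By continuity, some distribution is at Hellinger distance exactly $\eps$ from $\cM$, and the tester distinguishes it from its nearest point in $\cM$.

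\begin{lem}\label{step lem}
For all $t\geq t_0$, we have $\Ent_{q_0}(\cM_t,\eps)\leq\Lambda^{O(1)}r(\cM_t,N)$.
\end{lem}
\begin{proof}
Apply Corollary \ref{main cor} to the model $\cM_t$ and the property $\cM$, with $K=24\sqrt B$. Each $f\in\cM_t$ equals $\hat f+(p-p')/K$, where $\hat f\in\cA$, $p'\in\cM_t$, $s(p)\leq2t$, and $d_H(p,p'')<\eps$ for some $p''\in\cM$. Since $p\leq2Bq_0$ and $p''\leq Bq_0$,
$$\|p-p''\|^2=\sum_i\Big(\sqrt{p_i}-\sqrt{p''_i}\Big)^2\frac{\big(\sqrt{p_i}+\sqrt{p''_i}\big)^2}{q_{0,i}}\leq9B\eps^2.$$
Hence $s(p'')\leq2t+t_0\leq3t$, and $p''-q_0\in4V_t$ by Lemma \ref{cap lem}.

Let $Q=V_t-V_t$, a symmetric convex set containing $V_t$, and let $U$ be the unit ball. Then $p''-p'\in4Q$, so
$$\cM_t\subseteq\cA+\tfrac4KQ+\tfrac\eps8U.$$
Taking differences gives
$$Q\subseteq(\cA-\cA)+\tfrac12Q+\tfrac\eps4U.$$
Substituting this inclusion into itself, we cover $Q$ by $|\cA|^{2j}$ translates of $2^{-j}Q+\frac\eps2U$ for every $j$. As $Q\subseteq2\sqrt B\,U$, these sets have radius at most $\eps$ for some $j=O(\log(B/\eps))$. The lemma now follows from \eqref{size of A}.
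\end{proof}

\begin{lem}\label{entropy bound lem}
We have $1+\Ent_{q_0}(\cM,\eps)\leq\Lambda^{O(1)}\exp\big(O(\sqrt{\log(1/\eps)\log\Lambda})\big)N\eps^2$.
\end{lem}
\begin{proof}
For a positive integer $J$, put $L=\eps^{-1/J}$, $t_j=L^jt_0$ and $x_j=\Ent_{q_0}(\cM_{t_j},\eps)$. Part 1 of Lemma \ref{cap lem} and Lemma \ref{maurey lem} give $x_0\leq\Lambda^{O(1)}$. Part 4 gives $x_J=\Ent_{q_0}(\cM,\eps)$. Part 2 gives $\Ent_{q_0}(\cM_{t_j},L\eps)\leq x_{j-1}$. Combining Lemma \ref{step lem} with Lemma \ref{dimension lem} at $\delta=L\eps$, we obtain
$$x_j\leq\Lambda^{O(1)}\left(1+x_{j-1}+NL^2\eps^2\right).$$
Since $N\eps^2=\Omega(1)$, it follows that $1+x_J\leq\Lambda^{O(J)}\eps^{-2/J}N\eps^2$. Take $J=\lceil\sqrt{\log(1/\eps)/\log\Lambda}\,\rceil$.
\end{proof}

To finish we need three known results.

\begin{fact}\label{known fact}
\leavevmode
\begin{enumerate}
\item \cite{birge,yatracos} Let $d$ be $d_H$ or $\dtv$, and let $\Ent$ be the corresponding entropy. From $O((1+\Ent(\cP,\delta))/\delta^2)$ samples of any $p$, one can find $\hat p\in\cP$ that satisfies $d(p,\hat p)=O(d(p,\cP)+\delta)$ with probability $0.99$.
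\item \cite{dkw} There is an absolute $c>0$ such that, for known $q$, $O(\sqrt n/\eps^2)$ samples of $p$ distinguish $\|p-q\|_q\leq c\eps$ from $d_H(p,q)\geq\eps$ with probability $0.99$.
\item \cite{paninski} For $\eps$ below an absolute constant, testing uniformity in total variation distance requires $\Omega(\sqrt n/\eps^2)$ samples.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem \ref{main thm}]
On $\cM$, the distances $d_H$ and $\|\cdot\|_{q_0}$ agree up to a factor of $2\sqrt B$. By \eqref{no jump}, the quantities $1+\Ent_H(\cM,\delta)$ and $1+\Ent_{q_0}(\cM,\eps)$ therefore agree up to $\Lambda^{O(1)}$ whenever $\delta$ is within a factor $(2B)^{O(1)}$ of $\eps$. Fact \ref{known fact}(1) now gives
$$\Learn_H(\cM,\eps)\leq\Lambda^{O(1)}(1+\Ent_{q_0}(\cM,\eps))/\eps^2,$$
which is at most $SN$ by Lemma \ref{entropy bound lem}. In the same way, $(1+\Ent_H(\cM,\eps))/\eps^2\leq SN$.

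Suppose that $\cM$ contains the uniform distribution. Following \cite{cdgr}, we can test uniformity at accuracy $O(\eps)$ as follows. Run the tester for $\cM$ a constant number of times and reject if the majority of runs reject. Otherwise we may assume that $p$ is within $\eps$ of $\cM$. Learn it to error $O(\eps)$ by Fact \ref{known fact}(1), and compare the estimate with the uniform distribution. This uses $O(N+(1+\Ent_H(\cM,\eps))/\eps^2)=O(SN)$ samples. So $SN=\Omega(\sqrt n/\eps^2)$ by Fact \ref{known fact}(3). Increasing $C$ gives the stated lower bound.

The upper bound is the two-stage tester. Using $\Lambda^{O(1)}(1+\Ent_H(\cM,\eps))/\eps^2$ samples, find $\hat p\in\cM$ which, if $p\in\cM$, satisfies $d_H(p,\hat p)\leq c\eps/(2\sqrt B)$. In that case $p\leq B\hat p$, so $\|p-\hat p\|_{\hat p}\leq c\eps$. If instead $p$ is $\eps$-far from $\cM$, then $d_H(p,\hat p)\geq\eps$. Fact \ref{known fact}(2) separates the two cases.
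\end{proof}

\section{Testing $k$-Monotonicity and Log-Concave Mixtures}\label{applications sec}

We prove Corollary \ref{applications cor} by finding a suitable mixture model inside each property. In this section implied constants may depend on $k$. All radii satisfy $n^{-O(1)}\leq\delta\leq1$.

\subsection{Construction}

Let $n_0=\lfloor n/t\rfloor$, and choose $t$ disjoint intervals of $n_0$ bins, called blocks. For $i,j\in[n_0]$, define
$$\phi_j(i)=n_0^{1-k}\binom{j-i}{k-1}\ \text{ if }i\leq j,\qquad\phi_j(i)=0\ \text{ if }i>j.$$
Then $0\leq\phi_j\leq1$. Let $\bar\phi_j$ be the average of $\phi_j$, and fix a sign $\pm$. Let $q_0$ be uniform on the union of the blocks. For each block and each $j$, take the component that equals $\frac1{n_0}(1\pm\frac12(\phi_j-\bar\phi_j))$ on that block and vanishes elsewhere. The resulting model $\cM$ is $2t$-bounded and has $M\leq n$.

With $t=1$ and the plus sign, every member of $\cM$ is $k$-monotone, by Pascal's rule. With $k=2$ and the minus sign, every member is concave and nonnegative on each block, and so is a mixture of $t$ log-concave distributions.

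\begin{lem}\label{spline lem}
We have $\Ent_{q_0}(\cM,\delta)=O(t\delta^{-1/k}\log n)$. If $\delta$ is sufficiently small and $n_0$ is at least a sufficiently large multiple of $\delta^{-1/k}$, then $\Ent_{TV}(\cM,\delta)=\Omega(t\delta^{-1/k})$.
\end{lem}
\begin{proof}
Cut each block into $r=\lceil\delta^{-1/k}\rceil$ nearly equal intervals, or into single bins if $r>n_0$. Let $W$ consist of the vectors that are polynomials of degree less than $k$ on each interval, so that $\dim W\leq ktr$. The function $\phi_j$ is such a polynomial on every interval except the one containing $j$, where it is $O(r^{1-k})$. Hence each $v_e$ is within $O(\sqrt t\,r^{1/2-k})$ of $W$. Lemma \ref{maurey lem} gives the upper bound.

For the lower bound, let $r\leq n_0/(k+1)$ be even, and put $b=\lfloor n_0/((k+1)r)\rfloor$. For $1\leq l\leq r$, put $j_l=1+(l-1)(k+1)b$ and
$$\psi_l=\sum_{z=0}^k(-1)^{k-z}\binom kz\phi_{j_l+zb}.$$
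A $k$th difference annihilates polynomials of degree less than $k$, so $\psi_l$ is supported on $(j_l,j_l+kb]$. These supports are disjoint. Since $\sum_i\phi_j(i)=n_0^{1-k}\binom jk$, each $\psi_l$ has average $(b/n_0)^k=\Omega(r^{-k})$.

In each block choose signs $\sigma_1,\ldots,\sigma_r$ with $\sigma_{2l}=-\sigma_{2l-1}$, and give the component with index $j_l+zb$ the weight
$$\frac1{tr2^k}\binom kz\left(1+\sigma_l(-1)^{k-z}\right).$$
These weights are nonnegative and sum to $1$. Flipping one pair of signs moves the mixture by $\Omega(r^{-k}/(tr))$ in $L^1$. The averages cancel within a pair, so different pairs act on disjoint bins. The Gilbert--Varshamov bound now gives $2^{\Omega(tr)}$ mixtures at pairwise distance $\Omega(r^{-k})$. Take $r$ to be a small multiple of $\delta^{-1/k}$.
\end{proof}

\subsection{Proof of Corollary \ref{applications cor}}

\begin{proof}
It remains to bound the entropies of the two properties from above.

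Apply the identity $p_i=p_n+\sum_{i\leq i'<n}(-\Delta p)_{i'}$ repeatedly. It shows that every $k$-monotone distribution is a nonnegative combination of the $k$ polynomials $\binom{n-i}l$, $0\leq l<k$, and the functions $\phi_j$, $k\leq j\leq n$ (with $t=1$). Normalize these to be distributions, and divide the $\phi_j$ into $O(\log n)$ groups of the form $n'/2<j\leq n'$. Within a group, the normalized function $\binom{j-i}{k-1}/\binom jk$ is $O(1/n')$ times the function $\phi_j$ defined on $[n']$. The first argument of Lemma \ref{spline lem}, applied on $[n']$, bounds the entropy of the group's convex hull by $O(\delta^{-1/k}\log n)$. Covering each group, and the weights of the groups and the polynomials, gives $\Ent_{TV}=O(\delta^{-1/k}\log^2n)$.

Every log-concave distribution on $[n]$ is within total variation distance $\delta$ of a piecewise linear distribution with $O(\delta^{-1/2})$ pieces \cite{dks}. Recording the breakpoints, rounded endpoint values and rounded mixing weights shows that mixtures of $t$ log-concave distributions have $\Ent_{TV}=O(t\delta^{-1/2}\log n)$.

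Both claims now follow from Lemma \ref{spline lem} and Theorem \ref{sandwich thm}, with $a=1/k$, $A=t$ and $\lambda=\log^3n$.
\end{proof}

\section{Necessity of the Hypotheses}\label{limits sec}

Some dependence on $B$ and $M$ in Theorem \ref{main thm} is unavoidable. The convex hull of the $n$ point masses contains every distribution and needs no testing at all. A small Euclidean ball about the uniform distribution, of radius a large multiple of $\eps$, takes $O(\sqrt n/\eps^2)$ samples to test and $\Omega(n/\eps^2)$ to learn, and it is well approximated by the convex hull of $2^{O(n)}$ points.

The choice of distance also matters. Bins that are negligible in total variation distance can still tell the tester a great deal.

\begin{prop}
For large even $d$ and $\eps=d^{-10}$, there is a $2$-balanced model with $2d$ components on $3d$ bins for which $\Test_{TV}(\cM,\eps)=O(\sqrt d/\eps^2)$ and $\Learn_{TV}(\cM,\eps)=\Omega(d/\eps^2)$.
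\end{prop}
\begin{proof}
For a distribution $x$ on $[d]$ and $\omega\in[0,1]^d$, let $p(x,\omega)$ put masses $(1-\eps/10)x_i$ on $d$ main bins, and masses $\frac\eps{20d}(1\pm\omega_e/2)$ on the $e$th of $d$ pairs of marker bins. Let $u$ be uniform on $[d]$, let $\mathbf 1_e$ be the $e$th unit vector, and put $\tau=100d^2\eps$. The components are
$$p\big(u+\tau(\mathbf 1_e-u),\mathbf 1_e\big)\quad\text{and}\quad p\big(u+\tau d^{-2}(\mathbf 1_e-u),0\big),\qquad e\in[d].$$
Mixtures of the second kind realize every distribution $x$ with entries $(1\pm100\eps)/d$. The standard lower bound for this family shows that learning takes $\Omega(d/\eps^2)$ samples.

The tester first draws $O(1/\eps^2)$ samples and rejects if more than an $\eps/5$ fraction are markers. We may then assume that the markers have mass at most $\eps/4$. From the same samples it forms an estimate $\hat\omega\geq0$ with $\sum_e\hat\omega_e\leq1$. If $p=p(x,\omega)\in\cM$, then $\|\hat\omega-\omega\|_1=O(d^{3/2}\eps^{1/2})$ with probability $0.99$. Put
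$$\hat x=u+\tau\sum_e\hat\omega_e(\mathbf 1_e-u),\qquad\gamma=\frac\tau{\sqrt d}\Big(1-\sum_e\hat\omega_e\Big),$$
and let $x$ be the conditional distribution of $p$ on the main bins.

If $p\in\cM$, then since $\|\mathbf 1_e-u\|_u\leq\sqrt d$,
$$\|x-\hat x\|_u\leq\gamma/d+2\tau\sqrt d\,\|\hat\omega-\omega\|_1=O((\gamma+\eps)/d).$$
If $p$ is $\eps$-far from $\cM$, then $x$ is at $L^1$ distance at least $\eps$ from every distribution $x'\geq(1-\tau)u$, because each such $x'$ occurs in $\cM$. These $x'$ include all distributions with $\|x'-\hat x\|_u\leq\gamma$. Hence $\|x-\hat x\|_u\geq\gamma+\eps$. As $\hat x$ is nearly uniform, the $\chi^2$ statistic of \cite{adk} separates these two cases with $O(\sqrt d/\eps^2)$ samples.
\end{proof}

\section{Conclusion}

A tester for a mixture model yields a small cover of the model, and hence a learner. For balanced models in Hellinger distance, fitting the model and then checking the fit is therefore essentially optimal, whatever the components are. Lower bounds of the kind found in \cite{ckz} can be derived from covering numbers, including for properties with no known description by local inequalities.

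We do not know whether the factor $S$ in Theorem \ref{main thm} can always be reduced to $\Lambda^{O(1)}$. The method also does not reach classes whose entropy requires very many extreme points, such as monotone distributions in two or more dimensions.

\end{document}
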